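# A Short Stability Proof for Constrained Attack-resilient Estimation under Bounded Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the errors of the constrained estimator of Wan, Kim, Hovakimyan and Voulgaris are practically exponentially stable in mean square. Besides their bounds on the system and covariance matrices, the proof needs only that the slack of the active state constraints, which their derivation sets to zero, is bounded in mean square. This condition is also necessary when the computed covariance before projection is uniformly positive definite. An example shows that their theorem is false if the slack is left unrestricted.

## I. Introduction

A cyber-physical system under actuator attack must estimate both its state and the injected signal. Known physical limits can be imposed by projecting the estimates onto the feasible sets. When the projected quantities are fed back, the filter is nonlinear and its gains are random, so its stability needs a separate argument.

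*Literature review.* Unbiased minimum-variance filters for systems with unknown inputs are developed in [2]–[4]. Estimate projection is studied for state equalities in [5] and for input inequalities in [6]. Wan, Kim, Hovakimyan and Voulgaris [1] combine input and state inequalities. Their main result, [1, Theorem 2], asserts practical exponential stability in mean square when the computed covariance is bounded. The later paper [7] announces the same conclusion. Its proof was not available for comparison, and our comments concern only the March 2019 version of [1].

Measuring the error by the inverse covariance goes back to Deyst and Price [8]. The mean-square form of this argument, with a contraction factor obtained from a lower bound on the process noise covariance, appears in [9], [10] and is followed in [1]. We use the same metric and the same source of contraction. Lyapunov arguments are combined with projection in [11], and an optimization argument for the unconstrained filter is given in [12]. Feeding constrained estimates back is known to risk overconfidence [13], and Gupta and Hauser [14] leave active inequalities out of the covariance update.

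*Contribution.* We reduce the stability proof to one scalar inequality that holds on every sample path. It replaces the two projection lemmas of [1], the expansion of the Lyapunov function, the matrix inversion lemma and the estimates involving the measurement gain.

The scope of the result requires care. The derivation in [1] assumes that a slack vector vanishes, but [1, Theorem 2] does not repeat this assumption. Under the matrix bounds used in [1], we show the following.

- The theorem holds if the slack is zero or, more generally, bounded in mean square. In particular, it holds as printed if the process noise is independent of the current state and inputs.
- If the computed covariance before projection has a positive lower bound, the conclusion holds *only* when the slack is bounded in mean square. The proof then covers every case in which the conclusion is true.
- Without a restriction on the slack, the theorem is false. The restriction is unnecessary for the filter that uses the covariance update of [14].

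Section II states the problem and Section III recalls the algorithm. Section IV contains the stability results, Section V the counterexample, and Section VI the conclusion. The proofs are collected in the Appendix.

## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ is the Euclidean or induced norm, and $\|z\|_{L^2}\triangleq(\mathbb E\|z\|^2)^{1/2}$. Symmetric matrices are compared in the positive semidefinite order. For $P>0$, we write
$$|z|_P\triangleq(z^\top P^{-1}z)^{1/2}.$$
The pseudoinverse of $P$ is $P^\dagger$, and $z(i)$ is the $i$th entry of $z$. An estimate $\hat a$ of $a$ has error $\tilde a\triangleq a-\hat a$. The superscript $u$ marks a quantity before projection, and $\hat x_k$ stands for $\hat x_{k|k}$.

### B. Problem Statement

The system is
$$x_{k+1}=A_kx_k+B_ku_k+G_kd_k+w_k,\qquad y_k=C_kx_k+v_k, \tag{1}$$
with state $x_k\in\mathbb R^n$, known input $u_k$, attack $d_k\in\mathbb R^p$ and output $y_k\in\mathbb R^l$. The noises $w_k,v_k$ are independent, centered and Gaussian, with covariances $Q_k$ and $R_k>0$. The true signals satisfy, almost surely,
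$$\mathcal A_kd_k\le b_k,\qquad \mathcal B_kx_k\le c_k. \tag{2}$$
All coefficients are deterministic, $\operatorname{rk}(C_kG_{k-1})=p$, and the initial error is square integrable.

As in [1], the errors are *practically exponentially stable in mean square* if there are positive constants such that, for all $k\ge0$,
$$\begin{aligned}
\mathbb E\|\tilde x_k\|^2&\le a_xe^{-b_xk}\,\mathbb E\|\tilde x_0\|^2+c_x,\\
\mathbb E\|\tilde d_k\|^2&\le a_de^{-b_dk}\,\mathbb E\|\tilde d_0\|^2+c_d.
\end{aligned}\tag{3}$$
The problem is to establish (3) for the following estimator.

## III. Algorithm

### A. Algorithm Statement

Algorithm 1 of [1] starts from $\hat x_0$ and $P_0^x\ge0$ and repeats the steps below. In this subsection, $G=G_{k-1}$, and $C,R,M,L,K$ carry the index $k$.

1) *Prediction:*
$$\hat x_{k|k-1}=A_{k-1}\hat x_{k-1}+B_{k-1}u_{k-1},\qquad S_k=A_{k-1}P^x_{k-1}A_{k-1}^\top+Q_{k-1}. \tag{4}$$

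2) *Actuator attack estimation:* With $\tilde R=CS_kC^\top+R$ and $M=(G^\top C^\top\tilde R^{-1}CG)^{-1}G^\top C^\top\tilde R^{-1}$,
$$\hat d^u_{k-1}=M(y_k-C\hat x_{k|k-1}),\qquad P^{d,u}_{k-1}=M\tilde RM^\top. \tag{5}$$

3) *Time and measurement update:* With $K=L+(I-LC)GM$,
$$\begin{aligned}
\hat x^u_k&=\hat x_{k|k-1}+K(y_k-C\hat x_{k|k-1}),\\
P^{x,u}_k&=(I-KC)S_k(I-KC)^\top+KRK^\top.
\end{aligned}\tag{6}$$
The gain $L$, whose value matters only in the counterexample, is given by
$$\begin{aligned}
P^\star&=(I-GMC)S_k(I-GMC)^\top+GMRM^\top G^\top,\\
L&=(P^\star C^\top-GMR)(CP^\star C^\top+R-CGMR-RM^\top G^\top C^\top)^\dagger.
\end{aligned}$$

4) *Projection:* The estimates $\hat d_{k-1}$ and $\hat x_k$ are the feasible points nearest to $\hat d^u_{k-1}$ and $\hat x^u_k$ in the norms $|\cdot|_{P^{d,u}_{k-1}}$ and $|\cdot|_{P^{x,u}_k}$. Let $\bar{\mathcal B}_kx=\bar c_k$ be the active state constraints, with dependent rows removed. Put
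$$\gamma_k=P^{x,u}_k\bar{\mathcal B}_k^\top(\bar{\mathcal B}_kP^{x,u}_k\bar{\mathcal B}_k^\top)^{-1},\qquad \bar\Gamma_k=I-\gamma_k\bar{\mathcal B}_k.$$
Then
$$\hat x_k=\hat x^u_k-\gamma_k(\bar{\mathcal B}_k\hat x^u_k-\bar c_k),\qquad P^x_k=\bar\Gamma_kP^{x,u}_k\bar\Gamma_k^\top. \tag{7}$$
Terms containing $\gamma_k$ are zero when no constraint is active.

Equation (6) collects lines 12–17 of the algorithm in [1]. We read $P^d_{k-1}$ and $C_{k-1}$ in its line 13 as $P^{d,u}_{k-1}$ and $C_k$, which agrees with the covariance recursion used in the proofs of [1]. Throughout, the covariances are the matrices that the algorithm computes. They are random and need not equal the second moments of the errors.

### B. Basic Identities

The definitions give $M_kC_kG_{k-1}=I$ and $K_kC_kG_{k-1}=G_{k-1}$. The matrices $M_k$ and $[\,I-K_kC_k\;\;K_k\,]$ have full row rank. Hence $P^{d,u}_{k-1}$ and $P^{x,u}_k$ are positive definite whenever $Q_{k-1}>0$.

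Define the *slack*
$$s_k\triangleq\gamma_k(\bar{\mathcal B}_kx_k-\bar c_k).$$
It measures how far the true state is from meeting the active constraints with equality. The covariance formula in (7) is derived under the assumption $s_k=0$; see the sentence containing [1, eq. (15)]. For arbitrary $s_k$, substitution in (7) gives
$$\tilde x_k=\bar\Gamma_k\tilde x^u_k+s_k. \tag{8}$$
Since $\bar\Gamma_kP^{x,u}_k\bar{\mathcal B}_k^\top=0$, we also have
$$P^{x,u}_k=P^x_k+(I-\bar\Gamma_k)P^{x,u}_k(I-\bar\Gamma_k)^\top\ge P^x_k. \tag{9}$$

## IV. Analysis

### A. Stability Analysis

The analysis rests on two standard facts.

**Lemma 1.** Let $\Sigma,P>0$ and $\lambda\ge0$.

(a) If $T\Sigma T^\top\le\lambda^2P$, then $|Tz|_P\le\lambda|z|_\Sigma$ for all $z$.

(b) If $\hat z$ is the point of a closed convex set nearest to $z$ in $|\cdot|_P$, then $|z_0-\hat z|_P\le|z_0-z|_P$ for every $z_0$ in that set.

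Part (a) says that a normalized error cannot grow when the error and its covariance pass through the same linear map. This is why the gains drop out of the proof.

**Assumption 1.** There are positive constants such that, almost surely, $P^x_0\le\bar pI$ and, for all $k$,
$$\|A_k\|\le\bar a,\quad\|C_k\|\le\bar c_y,\quad\|M_k\|\le\bar m,\quad \underline qI\le Q_k\le\bar qI,\quad R_k\le\bar rI,\quad P^{x,u}_k\le\bar pI.$$

Apart from $\bar q$ and $\bar r$, these bounds are hypotheses of [1, Theorem 2]. Those two are implicit in [1], which takes identically distributed noises and uses both bounds in its Claim 2. We need them only for the attack error. The conditions $\operatorname{rk}(\mathcal B_k)<n$ and $\|G_k\|\le\bar g$ of [1] are not needed.

**Theorem 1.** Suppose that Assumption 1 holds and that $\sigma\triangleq\sup_{k\ge1}\|s_k\|_{L^2}<\infty$. Put
$$\alpha=\frac{\bar a}{\sqrt{\underline q}},\qquad \rho=\sqrt{\frac{\alpha^2\bar p}{1+\alpha^2\bar p}}<1,\qquad h=\frac{\sqrt{n+l}+\alpha\sigma}{1-\rho},$$
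and $\bar p_d=\bar m^2\big(\bar c_y^2(\bar a^2\bar p+\bar q)+\bar r\big)$. Then, for all $k\ge0$,
$$\begin{aligned}
\|\tilde x_{k+1}\|_{L^2}&\le\sqrt{\bar p}\,\big(\alpha\rho^k\|\tilde x_0\|_{L^2}+h\big)+\sigma,\\
\|\tilde d_k\|_{L^2}&\le\sqrt{\bar p_d}\,\big(\alpha\rho^k\|\tilde x_0\|_{L^2}+h\big).
\end{aligned}\tag{10}$$
In particular, (3) holds.

The proof uses the noises only through their second moments. It needs neither Gaussianity nor independence, and the attack may depend on the noises in any way.

In passing from (10) to (3), the constant $c_d$ absorbs the initial state error. Such a dependence is unavoidable when the attack bound is written in terms of $\tilde d_0$; see Appendix F.

**Corollary 1.** Under Assumption 1, (3) holds in each of these cases:

(i) $s_k=0$ for all $k\ge1$, as assumed in the derivation in [1];

(ii) $w_k$ is independent of $(x_k,u_k,d_k)$ for every $k$.

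If, in addition, $P^{x,u}_k\ge\underline pI$ for all $k$ and some $\underline p>0$, then:

(iii) (3) holds if and only if $\sigma<\infty$;

(iv) (3) holds if every feasible state at time $k$ is within a distance $D$ of $\ker\mathcal B_k$, with $D$ independent of $k$.

Case (iv) includes fixed two-sided limits on some coordinates, such as speed limits. Case (ii) is the usual causality convention, but it holds for a degenerate reason: inputs independent of a nondegenerate Gaussian noise cannot confine the next state to a half-space. A nontrivial state constraint in (2) therefore requires signals that depend on the current noise, as the reaction of a physical stop does.

### B. Stability without a Slack Condition

The slack matters because (7) assigns zero variance to directions in which the error may be large. Keeping the unprojected covariance, as in [14], removes the difficulty.

**Theorem 2.** Replace the covariance update in (7) by $P^x_k=P^{x,u}_k$, and keep the projection of both estimates. If the resulting filter satisfies Assumption 1, then (10) holds with $\sigma$ replaced by $0$, and (3) follows.

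## V. Counterexample

Let $\mathbf 1=(1,1)^\top$, $u_k=0$, and
$$A_k=\begin{bmatrix}4&4\\0&0\end{bmatrix},\qquad G_k=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_k=Q_k=R_k=I.$$
The state constraint is $\mathbf 1^\top x_k\ge0$, and the attack is unconstrained. Take $x_0=0$ and
$$d_k=1-3k-\mathbf 1^\top w_k.$$
Initialize the filter by projecting $\hat x^u_0=-\mathbf 1$ with $P^{x,u}_0=I$. This gives $\hat x_0=x_0$.

**Theorem 3.** For this system and the algorithm of Section III, (2) and Assumption 1 hold, $\operatorname{rk}(\mathcal B_k)=1<n$, and $\frac12I\le P^{x,u}_k\le I$ on every sample path. Nevertheless, there is $\theta>0$ such that
$$\mathbb E\|\tilde x_k\|^2\ge\theta k^2/2\quad\text{for all }k.$$

Thus the hypotheses listed in [1, Theorem 2] do not by themselves imply (3). With positive probability, the estimate stays on the boundary forever while the state moves away from it.

The gap in [1] is at the end of its Claim 1. There, a contraction established for $\bar\Gamma_k$ is transferred, by comparing norms, to a matrix $\Gamma_k$ satisfying $\tilde x_k=\Gamma_k\tilde x^u_k$. On the diverging paths of the example, $A_k\bar\Gamma_k=0$, whereas $A_k\tilde x_k=(4k,0)^\top$.

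The attack above depends on $w_k$, and Corollary 1(ii) shows that some such dependence is needed if (2) is to hold almost surely. Appendix E also gives a state-feedback attack under which, with probability arbitrarily close to one, the state is always feasible and the error diverges.

## VI. Conclusion

Under Assumption 1 and a mean-square bound on the slack, stability of the estimator of [1] follows from one scalar recursion. The slack condition cannot be dropped for that estimator. If the state covariance is left unprojected and Assumption 1 holds for the modified filter, the same proof gives stability without it.

## Appendix

### A. Proof of Lemma 1

(a) The matrix $U=P^{-1/2}T\Sigma^{1/2}$ satisfies $UU^\top\le\lambda^2I$. Hence $|Tz|_P=\|U\Sigma^{-1/2}z\|\le\lambda|z|_\Sigma$.

(b) Optimality of $\hat z$ along the segment to $z_0$ gives $(z_0-\hat z)^\top P^{-1}(\hat z-z)\ge0$. Therefore $|z_0-z|_P^2\ge|z_0-\hat z|_P^2+|\hat z-z|_P^2$. ∎

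### B. Proof of Theorem 1

For $k\ge1$, put $z_k=A_{k-1}\tilde x_{k-1}+w_{k-1}$ and
$$r_k=\big(|z_k|_{S_k}^2+|v_k|_{R_k}^2\big)^{1/2},\qquad \eta_k=\big(|w_{k-1}|_{Q_{k-1}}^2+|v_k|_{R_k}^2\big)^{1/2}.$$
Note that $\mathbb E\eta_k^2=n+l$.

*Step 1: the update does not expand.* We have $x_k-\hat x_{k|k-1}=z_k+G_{k-1}d_{k-1}$. Since $K_kC_kG_{k-1}=G_{k-1}$ and $M_kC_kG_{k-1}=I$, the attack cancels from both errors:
$$\tilde x^u_k=(I-K_kC_k)z_k-K_kv_k,\qquad \tilde d^u_{k-1}=-M_k(C_kz_k+v_k).$$
Each error is the image of $(z_k,v_k)$ under a matrix $T$. By (5) and (6), its computed covariance is $T\operatorname{diag}(S_k,R_k)T^\top$. Lemma 1(a) gives
$$|\tilde x^u_k|_{P^{x,u}_k}\le r_k,\qquad|\tilde d^u_{k-1}|_{P^{d,u}_{k-1}}\le r_k. \tag{11}$$

*Step 2: the prediction contracts.* Let $X=A_kP^x_kA_k^\top$. By (9), $X\le\bar a^2\bar pI\le\alpha^2\bar p\,Q_k$, which rearranges to $X\le\rho^2(X+Q_k)=\rho^2S_{k+1}$. Lemma 1(a) with $T=A_k\bar\Gamma_k$ and $\Sigma=P^{x,u}_k$, followed by (11), yields
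$$|A_k\bar\Gamma_k\tilde x^u_k|_{S_{k+1}}\le\rho r_k.$$
By (8), $z_{k+1}=A_k\bar\Gamma_k\tilde x^u_k+A_ks_k+w_k$. The triangle inequality and $S_{k+1}\ge Q_k\ge\underline qI$ now give
$$r_{k+1}\le\rho r_k+\alpha\|s_k\|+\eta_{k+1}. \tag{12}$$
In the same way, $r_1\le\alpha\|\tilde x_0\|+\eta_1$.

*Step 3: mean-square bounds.* Take $L^2$ norms in (12). Since $\rho h+\alpha\sigma+\sqrt{n+l}=h$, induction gives
$$\|r_{k+1}\|_{L^2}\le\alpha\rho^k\|\tilde x_0\|_{L^2}+h,\qquad k\ge0.$$
From (8), (11), $P^x_k\le\bar pI$ and Lemma 1(a) with $T=\bar\Gamma_k$, we get $\|\tilde x_k\|\le\sqrt{\bar p}\,r_k+\|s_k\|$. The true attack is feasible and $P^{d,u}_{k-1}\le\bar p_dI$, so (11) and Lemma 1(b) give $\|\tilde d_{k-1}\|\le\sqrt{\bar p_d}\,r_k$. This proves (10).

Squaring gives (3) with
$$a_x=a_d=2(1+\alpha^2\bar p),\qquad b_x=b_d=-2\ln\rho,$$
$$c_x=2(\sqrt{\bar p}\,h+\sigma)^2,\qquad c_d=\bar p_d\big(\alpha\|\tilde x_0\|_{L^2}+h\big)^2.\qquad∎$$

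### C. Proof of Corollary 1

Case (i) is Theorem 1 with $\sigma=0$.

In case (ii), suppose that $\mathcal B_{k+1}$ has a nonzero row $\beta^\top$. Given $(x_k,u_k,d_k)$, the variable $\beta^\top x_{k+1}$ is Gaussian with variance $\beta^\top Q_k\beta>0$. It exceeds any fixed level with positive probability, contradicting (2). Hence $\mathcal B_{k+1}=0$ for all $k\ge0$, and (i) applies.

For (iii) and (iv), the equality $\bar c_k=\bar{\mathcal B}_k\hat x_k$ shows that $s_k=(I-\bar\Gamma_k)(\tilde x_k-\nu)$ for every $\nu\in\ker\mathcal B_k$. By (9) and Lemma 1(a), $\|s_k\|\le\sqrt{\bar p}\,|\tilde x_k-\nu|_{P^{x,u}_k}$. Therefore
$$\|s_k\|\le\sqrt{\bar p/\underline p}\;\operatorname{dist}(\tilde x_k,\ker\mathcal B_k).$$
The distance is at most $\|\tilde x_k\|$, so (3) implies $\sigma<\infty$. Together with Theorem 1, this proves (iii). In case (iv), both $x_k$ and $\hat x_k$ are feasible, so the distance is at most $2D$ and Theorem 1 applies. ∎

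### D. Proof of Theorem 2

Step 1 of Appendix B is unchanged. Since $x_k$ is feasible, (11) and Lemma 1(b) give $|\tilde x_k|_{P^{x,u}_k}\le r_k$. As $P^x_k=P^{x,u}_k$, Steps 2 and 3 apply with $(\bar\Gamma_k,\tilde x^u_k,s_k)$ replaced by $(I,\tilde x_k,0)$. ∎

### E. Proof of Theorem 3

Put $\xi_k=\mathbf 1^\top x_k$. Then $\xi_{k+1}=4\xi_k+1-3k$ and $\xi_0=0$. Thus $\xi_k=k$, and (2) holds.

For any $P^x_{k-1}\ge0$, we have $S_k=\operatorname{diag}(t_k,1)$ with $t_k=1+16\,\mathbf 1^\top P^x_{k-1}\mathbf 1\ge1$. Let $\kappa_k=t_k/(1+t_k)\in[\frac12,1)$. The formulas of Section III give
$$M_k=[\,0\;\;1\,],\quad P^\star=S_k,\quad L_k=\operatorname{diag}(\kappa_k,0),\quad K_k=P^{x,u}_k=\operatorname{diag}(\kappa_k,1).$$
This verifies the stated matrix bounds.

Suppose that $\mathbf 1^\top\hat x^u_{k-1}<0$, as is the case for $k=1$. The constraint is then active, so $\mathbf 1^\top\hat x_{k-1}=0$ and $\mathbf 1^\top\bar\Gamma_{k-1}=0$. It follows that $\hat x_{k|k-1}=0$ and $\kappa_k=\frac12$. Using $x_k(1)=4\xi_{k-1}+w_{k-1}(1)$, we obtain
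$$\mathbf 1^\top\hat x^u_k=\tfrac12y_k(1)+y_k(2)=\xi_k-2\xi_{k-1}+\varepsilon_k, \tag{13}$$
where the variables $\varepsilon_k=\frac12\big(v_k(1)-w_{k-1}(1)\big)+v_k(2)$ are independent with law $N(0,\frac32)$.

The right side of (13) equals $2-k+\varepsilon_k$. The event that $\varepsilon_k<k-2$ for all $k\ge1$ has probability
$$\theta=\prod_{k\ge1}\Pr(\varepsilon_k<k-2)>0,$$
because every factor is positive and $\sum_k\Pr(\varepsilon_k\ge k-2)<\infty$. On this event, induction gives $\mathbf 1^\top\hat x^u_k<0$, and hence $\mathbf 1^\top\hat x_k=0$, for all $k$. Thus $\mathbf 1^\top\tilde x_k=k$ and $\|\tilde x_k\|^2\ge k^2/2$. ∎

*A state-feedback variant.* Keep the filter and its initialization, and take $x_0=(\mu,0)^\top$ and $d_k=\mu+k+1-4\xi_k$ with $\mu\ge2$. Then $\xi_k=\mu+k+\mathbf 1^\top w_{k-1}$ for $k\ge1$. The right side of (13) has mean $2-\mu-k$ and a variance bounded independently of $k$ and $\mu$. By Chebyshev's inequality and a union bound, with probability $1-O(1/\mu)$ it is negative and $\xi_k\ge(\mu+k)/2$ for all $k\ge1$. On this event the state is always feasible, and $\mathbf 1^\top\tilde x_k=\xi_k\to\infty$.

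### F. Dependence of the Attack Bound on the Initial Error

Take $n=3$, no constraints, $A_kx=(x(2),x(3),0)^\top$, $G_k=C_k^\top=(1,0,0)^\top$, $Q_k=P^x_0=I$ and $R_k=1$. Then $M_k=1$, $K_k=(1,0,0)^\top$ and $P^{x,u}_k=\operatorname{diag}(1,2,1)$ for $k\ge1$, so Assumption 1 holds. For $\tilde x_0=(0,0,\tau)^\top$,
$$\tilde d_0=-w_0(1)-v_1,\qquad\tilde d_1=-\tau-w_0(2)-w_1(1)-v_2.$$
Hence $\mathbb E\tilde d_0^2=2$, while $\mathbb E\tilde d_1^2=\tau^2+3$. The constants in the second line of (3) therefore cannot all be independent of $\tilde x_0$.
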